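# Parameter Estimation for Fractional Iterated Ornstein–Uhlenbeck Processes of Large and Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to the FOU($p$) model when the number of iterations grows without bound. If $\theta=\lambda\sqrt p$ is kept fixed, the process FOU$(\lambda^{(p)},\sigma,H)$ converges to a stationary process whose spectral density vanishes like $e^{-\theta^2/x^2}$. We prove that, when this limit is observed on $[0,T]$, the maximum likelihood estimator satisfies $T(\hat\theta_T-\theta)\to N(0,4)$. Thus the rate is $T$ and not $\sqrt T$. More generally, we obtain a closed asymptotic formula for the Fisher information, uniform in $1\le p\le\infty$, together with local asymptotic normality. It agrees with Whittle's formula only when $p=o(T^{2/3})$. For an equispaced sample of the limit process, the number of observations needed to retain all the information has a sharp threshold, at $\log n\sim 3(\theta T)^{2/3}/(4H+2)$.

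AMS: 62M09, 62M15, 60G15

## 1 Introduction

The FOU($p$) processes of Kalemkerian and León [14] are obtained by applying $p$ Ornstein–Uhlenbeck operators to a fractional Brownian motion, following a construction in [1]. Kalemkerian [12] estimates their parameters from an equispaced sample by a weighted Whittle contrast, and in [13] he treats the model with a single repeated $\lambda$. In these works $p$ is fixed.

The data analysis in [12] suggests letting $p$ vary. For Series A, the models with a single $\lambda$ and $p=2,3,4$ give $\hat\lambda=0.1554$, $0.1250$ and $0.1076$, and they predict almost equally well. The corresponding values of $\hat\lambda\sqrt p$ are $0.220$, $0.217$ and $0.215$. The three fits therefore look like approximations to one process of infinite order, with parameter $\theta=\lambda\sqrt p$. In this paper we identify that process and determine how accurately $\theta$ can be estimated, for all orders at once.

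For $p=1$ and a fixed initial value, the maximum likelihood estimator of $\lambda$ has rate $\sqrt T$ and asymptotic variance $2\lambda$ [15, 4]. The general likelihood theory of stationary Gaussian models, as in [9, 6], allows zeros and poles of power type and leads to Whittle's formula for the information. For our limit process that formula gives $+\infty$. Exponentially flat spectral zeros have been studied in prediction theory, by Rosenblatt [17] and more recently in [2, 3], but those results concern the prediction error for a known spectrum. The rate $n$ is known for a moving average with a unit root, with a non-Gaussian limit [7]. We know of no earlier determination of the information, or of an efficient estimator, for the coefficient of a zero of the form $e^{-\theta^2/x^2}$ or for a model with a zero of growing order.

Our proof identifies the Fredholm determinant of the score operator with an extremal entire function, and then estimates this function up to polynomial factors. Several of the ideas are classical. The correspondence between eigenvalues and zeros belongs to the theory of Krein and de Branges [8]. Restricted range inequalities and the discretization of an equilibrium measure come from weighted polynomial approximation [18]. In the variable $x^2$, our limiting weight also appears at the hard edge of the random matrix ensembles of [5, 20], whose results we do not use. Lemma 7 is in the spirit of the operator proofs of the strong Szegő theorem [19].

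In Section 2 we describe all the limits of FOU($p$) processes. In Section 3 we state the results, first for a continuous record and then for an equispaced sample. Section 4 contains some remarks and Section 5 the conclusions. The proofs are in Section 6.

## 2 Definitions and properties

Fix $\sigma>0$ and $H\in(0,1)$. Let $B_H$ be a fractional Brownian motion and let $T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$.

**Definition 1** ([14]). Given positive numbers $\lambda_1,\dots,\lambda_p$, not necessarily distinct, the FOU($p$) process with these parameters is $T_{\lambda_1}\circ\dots\circ T_{\lambda_p}(\sigma B_H)$.

This is the centred stationary Gaussian process with spectral density
$$\sigma^2c_H|x|^{-1-2H}\prod_{i=1}^p\Big(1+\frac{\lambda_i^2}{x^2}\Big)^{-1},\qquad c_H=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}.\tag{1}$$
The following proposition is a version of the classical Laguerre–Pólya theorem on limits of polynomials with real zeros.

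**Proposition 1.** *The nonzero limits of FOU processes with parameters $\sigma$ and $H$, in the sense of finite-dimensional distributions, are exactly the centred stationary Gaussian processes with spectral density*
$$\sigma^2c_H|x|^{-1-2H}e^{-\theta^2/x^2}\prod_{i\ge1}\Big(1+\frac{\lambda_i^2}{x^2}\Big)^{-1},\tag{2}$$
*where $\theta\ge0$, $\lambda_i\ge0$ and $0<\theta^2+\sum\lambda_i^2<\infty$.*

So infinite iteration creates exactly one new kind of factor. We study it together with the models that approach it.

**Definition 2.** For $\theta>0$ and $p\in\mathbb N\cup\{\infty\}$, let
$$f_{p,\theta}(x)=\sigma^2c_H|x|^{-1-2H}e^{-V(x)},\qquad V(x)=\begin{cases}p\log\big(1+\theta^2/(px^2)\big),&p<\infty,\\ \theta^2/x^2,&p=\infty.\end{cases}\tag{3}$$
For finite $p$ this is the spectral density of FOU$(\lambda^{(p)},\sigma,H)$ with $\lambda=\theta/\sqrt p$. For $p=\infty$ we put $\lambda=0$ and call the process FOU($\infty$).

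Let $\mathbb P_\theta$ be the law of $(X_t)_{0\le t\le T}$, and let $\operatorname{Aff}(\theta,\theta')=\int\sqrt{d\mathbb P_\theta\,d\mathbb P_{\theta'}}$. The Fisher information is
$$I_T(\theta)=\lim_{\theta'\to\theta}\frac{8\,(1-\operatorname{Aff}(\theta,\theta'))}{(\theta'-\theta)^2}.$$
Whittle's approximation to it is
$$W_T=\frac T{4\pi}\int_{\mathbb R}(\partial_\theta\log f_{p,\theta})^2dx=\frac{p^{3/2}T}{2\theta}.\tag{4}$$

## 3 Parameter estimation

Throughout, $\sigma$, $H$ and $p$ are known and $\theta$ is unknown.

### 3.1 Estimation from a continuous record

For finite $p$, let $r\in(0,1)$ be the unique solution of
$$\theta^2T^2r^2=4p^3(1-r)^3(1+r).\tag{5}$$
For $p=\infty$, let $r=1$. Define
$$J_T=T^2\,\frac{r(r^2+3r+4)}{16(1+r)}.\tag{6}$$

**Theorem 1.** *There is a constant $C$, depending only on $H$, such that for every $p\in\mathbb N\cup\{\infty\}$ and all $\theta,T$ with $\theta T\ge C$,*
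$$\Big|\frac{I_T(\theta)}{J_T}-1\Big|\le C\,\frac{\log(\theta T)}{(\theta T)^{2/3}}.$$

**Theorem 2.** *Let $\Theta\subset(0,\infty)$ be a compact interval containing the true value $\theta$ in its interior. Let $p=p_T\in\mathbb N\cup\{\infty\}$ depend on $T$ in an arbitrary way, and let $T\to\infty$. Then, under $\mathbb P_\theta$ and for each $u\in\mathbb R$,*
$$\log\frac{d\mathbb P_{\theta+u/\sqrt{J_T}}}{d\mathbb P_\theta}=uZ_T-\frac{u^2}2+o_P(1),\qquad Z_T\xrightarrow{w}N(0,1).$$
*The maximum likelihood estimator over $\Theta$ satisfies $\sqrt{J_T}(\hat\theta_T-\theta)\xrightarrow{w}N(0,1)$, with convergence of all moments.*

By Hájek's local asymptotic minimax theorem [10, Chapter II], neither this rate nor this variance can be improved.

**Corollary 1.** *For the FOU($\infty$) process, $I_T(\theta)\sim T^2/4$ and*
$$T(\hat\theta_T-\theta)\xrightarrow{w}N(0,4).$$
*The same holds for every model (2) with $\theta>0$ and known $\lambda_i$.*

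### 3.2 Estimation from an equispaced sample

Let $I_{T,n}(\theta)$ be the Fisher information in $X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta=T/n$.

**Theorem 3.** *Consider the FOU($\infty$) process with $\theta$ fixed, and let $T\to\infty$ and $\Delta\to0$. Put*
$$L=(2H+1)\log(1/\Delta),\qquad N=(\theta T)^{2/3}.$$

*(A) If $L/N\to0$, then $I_{T,n}(\theta)\sim\dfrac{2}{3\pi\theta}\,TL^{3/2}$.*

*(B) If $\limsup L/N<3/2$, then $\limsup I_{T,n}(\theta)/I_T(\theta)<1$.*

*(C) If $\liminf L/N>3/2$, then $I_{T,n}(\theta)/I_T(\theta)\to1$.*

## 4 Remarks

1. For finite $p$, formulas (4)–(6) give
$$\frac{J_T}{W_T}=\Big(1-\frac{r(1+r)^2}4\Big)\sqrt{\frac{1-r}{1+r}}.$$
Hence Whittle's formula is asymptotically correct if and only if $r\to0$. This means $p=o((\theta T)^{2/3})$, or equivalently $p=o(\lambda T)$. When $\lambda T=\sqrt3\,p$ the ratio is about $0.41$. When $p/(\lambda T)\to\infty$ we have $J_T\sim T^2/4$.

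2. Informally, a record of length $T$ of the FOU($\infty$) process resolves the spectrum only for $|x|\ge(\theta^2/T)^{1/3}$. Restricting the integral (4) to these frequencies gives $2T^2/(3\pi)$, which has the right order but the wrong constant.

3. The sampling schemes of [12] have $\Delta=n^{-\alpha}$ with $0<\alpha<1$. For them, Theorem 3(A) gives an information of order $T(\log n)^{3/2}$. This is a vanishing fraction of the information in the path.

4. Theorem 3 concerns only the Fisher information. We have not studied estimators based on the sample, nor determined the limit of $I_{T,n}/I_T$ when $L/N$ tends to a point of $(0,3/2]$.

## 5 Conclusions

Iterating the Ornstein–Uhlenbeck operator indefinitely produces the spectral factor $e^{-\theta^2/x^2}$. From a continuous record, its parameter can be estimated at rate $T$, with a Gaussian limit that does not depend on $\theta$, $\sigma$ or $H$. One algebraic formula describes the whole transition between this behaviour and the usual one for fixed order. Equispaced sampling preserves all the information only when $\log n$ is at least a specific multiple of $T^{2/3}$.

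## 6 Proofs

The letters $C,c$ denote positive constants that may change from line to line. In Lemmas 2–6 they depend only on $H$. Afterwards they may also depend on the quantities fixed in the statement being proved. We drop the factor $\sigma^2c_H$ and move the observation interval to $[-T/2,T/2]$.

### 6.1 Preliminaries

Let $\mathcal E$ be the set of entire functions $F$ for which $|F(z)|e^{-T|\operatorname{Im}z|/2}$ has at most polynomial growth. By the Phragmén–Lindelöf theorem, these are the functions of exponential type at most $T/2$ with polynomial growth on $\mathbb R$. Let $\mathcal H$ be the closed span in $L^2(f)$ of the functions $e^{itx}$, $|t|\le T/2$. The map $X_t\mapsto e^{itx}$ identifies the complexified Gaussian space of the record with $\mathcal H$.

**Lemma 1.** *If $f$ has the form (2), then $\mathcal H=\mathcal E\cap L^2(f)$. Its norm is equivalent to that of $L^2((1+x^2)^{-H-1/2})$, and its unit ball is uniformly bounded on compact subsets of $\mathbb C$.*

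*Proof.* Let $\mathcal B=\mathcal E\cap L^2((1+x^2)^{-H-1/2})$, which as a set equals $\mathcal E\cap L^2(f)$. By the Paley–Wiener–Schwartz theorem, $\mathcal B$ consists of the Fourier transforms of the distributions supported in $[-T/2,T/2]$ that belong to the Sobolev space of order $-H-1/2$. So $\mathcal B$ is complete and its unit ball is locally bounded. By dilation and mollification, the transforms of functions in $C_c^\infty(-T/2,T/2)$ are dense in $\mathcal B$. By Riemann sums, so is the span of the exponentials.

Local boundedness shows that $\|F\|_f$ is at most a constant times $\|F\|_{\mathcal B}$. Suppose that $\|F_j\|_{\mathcal B}=1$ and $\|F_j\|_f\to0$. By Montel's theorem, $F_j\to0$ locally uniformly. The two weights are comparable on $|x|\ge1$, so $\|F_j\|_{\mathcal B}\to0$, a contradiction. ∎

For a real even function $m$, let $[m]$ be the operator on $\mathcal H$ with quadratic form $\int m|F|^2f$. Let $\rho(x)=f(x)\sup_{\|F\|=1}|F(x)|^2$. Then
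$$\operatorname{tr}[m]=\int m\rho\ \text{ if }m\ge0,\qquad \|[m]\|_{\rm HS}\le\|[m_1]\|_{\rm HS}\ \text{ if }|m|\le m_1.\tag{7}$$

Now take $f=f_{p,\theta}$ and $B=[f_{p,\theta'}/f]$. By Lemma 1, $B$ is bounded and has a bounded inverse. We use the following standard facts on Gaussian measures [11, Chapter III]. If $B-1$ is Hilbert–Schmidt, then $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are equivalent, and
$$\log\frac{d\mathbb P_{\theta'}}{d\mathbb P_\theta}=\frac12\sum_k\big((1-b_k^{-1})\xi_k^2-\log b_k\big),\qquad \operatorname{Aff}(\theta,\theta')=\prod_k\Big(1-\frac{(1-b_k)^2}{(1+b_k)^2}\Big)^{1/4}.\tag{8}$$
Here the $b_k$ are the eigenvalues of $B$. The $\xi_k$ correspond to its eigenvectors and are independent standard normal variables under $\mathbb P_\theta$.

Put
$$g(x)=\frac1{x^2+\lambda^2},\qquad A=[g],$$
so that $\partial_\theta\log f=-2\theta g$.

**Normalization.** A change of the time unit replaces $(\theta,T)$ by $(\theta/\nu,\nu T)$ and multiplies the process by a constant. It leaves $r$ and $I_T/T^2$ unchanged. Define $N$ by $N^3=2\theta^2T^2/(r(1+r))$. Then $N\ge(\theta T)^{2/3}$, with equality for $p=\infty$. Unless stated otherwise, we choose the unit so that $T=N$, and we assume that $N$ is large. By (5),
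$$\theta^2=\tfrac12Nr(1+r),\qquad\lambda^2=1-r^2,\qquad Nr=2p(1-r)\ \text{ if }p<\infty.\tag{9}$$
In particular $Nr\ge1$ and $\theta^2\ge\max(1/2,Nr^2)$.

We have $g\le1$ on $|x|\ge r$ and $g\ge1$ on $|x|\le r$. Also $V\ge\theta^2g$ and $-xV'=2\theta^2g$. Therefore
$$e^{V(x_0)-V(x)}\le(x/x_0)^{2\theta^2}\qquad(0<x\le x_0\le r).\tag{10}$$

We regard even entire functions of $z$ also as functions of $v=z^2+\lambda^2$, or of $s$, where $s^2=r^2-z^2=1-v$. Define
$$\Psi(s)=s+\frac r{1-r}\log\frac{1+s}{r+s},\qquad\text{so that}\qquad\Psi'(s)=1-\frac r{(1+s)(r+s)}.\tag{11}$$
For $r=1$ this means $\Psi(s)=s+1/(1+s)$. On $[0,\infty)$ we have $0\le\Psi'\le1$, and $\Psi(r)\le3/2$.

By (9), $V(x)=\frac N2(\Psi(s)+\Psi(-s))$. For $0<s<r$, the inequality of the arithmetic and geometric means gives $\Psi'(s)+\Psi'(-s)\le0$. Hence
$$\begin{aligned}V(x)&=N\operatorname{Re}\Psi(s)&&\text{if }|x|\ge r\quad(s\in i\mathbb R),\\ V(x)&\ge N\Psi(s)&&\text{if }0<|x|<r\quad(0<s<r).\end{aligned}\tag{12}$$

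Finally, let $w=|x|^\beta e^{-V}$ with $\beta=\pm1-2H$, so that $w$ is either $f$ or $x^2f$. Let $\mathcal H_w$ be the space of even functions in $\mathcal E\cap L^2(w)$. Then $\mathcal H=\mathcal H_f\oplus z\mathcal H_{x^2f}$. Accordingly, $A$ is the direct sum of the two compressions $A_w$ of multiplication by $g$ to $\mathcal H_w$.

### 6.2 The spectrum of $A$

**Lemma 2.** *If $F\in\mathcal E$ is even and $\operatorname{Re}s>0$, then*
$$|F(z)|^2\le\frac{|1+s|^8}{|s|\operatorname{Re}s}\,e^{N\operatorname{Re}\Psi(s)}\int_{|x|\ge r}|F|^2g^2w\,dx.$$

*Proof.* Assume that the integral is finite. The function $b(s)=s(1+s)^{-8}F(z)^2e^{-N\Psi(s)}$ is analytic on $\operatorname{Re}s\ge0$. It has polynomial growth there, because $|\operatorname{Im}z|\le\operatorname{Re}s\le\operatorname{Re}\Psi(s)$.

For $s=iy$ with $y>0$, put $x=\sqrt{r^2+y^2}$. Then $g(x)=1/(1+y^2)$ and $|b(iy)|\,dy=xg^4|F|^2e^{-V}dx$. Since $0<1-\beta<4$ and $x^2\le1+y^2$, we have $xg^2\le x^\beta$. So $\int_{\mathbb R}|b(iy)|\,dy$ is at most the integral in the statement. By Smirnov's theorem, $b$ belongs to the Hardy space $H^1$ of the half-plane. Cauchy's formula gives $|b(s)|\le(2\pi\operatorname{Re}s)^{-1}\int|b(iy)|\,dy$. ∎

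**Lemma 3.** *For $F\in\mathcal H$ and real $x$ with $x^2\le r^2-1/9$,*
$$|F(x)|^2\le Ce^{3N/2}\|F\|^2.\tag{13}$$
*Moreover,*
$$\int_{\{g\ge16\}}g^2e^{V/3}\rho\,dx\le C2^{-N/2}.\tag{14}$$
*Consequently $\|gF\|\le17\|F\|$ for $F\in\mathcal H$, and $\|A\|\le17$.*

*Proof.* Write $F=F_1+zF_2$ with $F_1,F_2$ even. Applying Lemma 2 to both, with $1/3\le s\le r$, gives (13).

If $g(x)\ge16$, then $|x|\le1/4$ and $r^2\ge s^2\ge15/16$. Hence $V(x)\ge16Nr^2\ge15N$. By (13), the integrand in (14) is at most $C|x|^{-7}e^{-V/2}$. By (10) with $x_0=r$, we have $e^{-V(x)}\le(2|x|)^N$. This proves (14), and the last assertions follow. ∎

The next lemma shows that Lemma 2 is sharp at $s=1$ up to a power of $N$.

**Lemma 4.** *There are numbers $y_k\ge k/N$ such that $G(z)=\prod_{k\ge1}\big(1-v/(1+y_k^2)\big)$ belongs to $\mathcal E$ and*
$$\int|G|^2g^2w\,dx\le N^Ce^{-N\Psi(1)}.$$

*Proof.* Let $\phi(y)=\frac N{2\pi}\operatorname{Im}\Psi(iy)$. By (11), $0<\phi'(y)\le N$ for $y>0$, and $\phi$ maps $[0,\infty)$ onto itself. Its inverse $y(t)$ satisfies $|y(t)-y(t')|\ge|t-t'|/N$. Put
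$$y_k=y(k),\qquad Q(s)=\prod_{k\ge1}(1+s^2/y_k^2),\qquad\ell_s(t)=\log|1+s^2/y(t)^2|.$$
Then $G(z)=Q(s)/Q(1)$ and $\log|Q(s)|=\sum_k\ell_s(k)$.

For $\operatorname{Re}s\ge0$ we have
$$\int_0^\infty\ell_s(t)\,dt=U(s):=\frac N2\operatorname{Re}\big(\Psi(s)-\Psi(0)\big).$$
Indeed, both sides vanish at $0$. For $s>0$ the derivative of the left side is $\int_0^\infty\frac{2s}{s^2+y^2}\phi'(y)\,dy$. This equals $\frac N2\Psi'(s)$, by Poisson's formula for the bounded function $\Psi'$. The identity extends by analytic continuation and continuity.

For $s>0$ the function $\ell_s$ is decreasing. Comparing the sum with the integral gives
$$Q(s)\le e^{U(s)},\qquad Q(1)\ge\exp\Big(U(1)-\int_0^1\log(1+N^2/t^2)\,dt\Big)\ge cN^{-2}e^{U(1)}.\tag{15}$$

Now let $s=iy$ with $y=y(t_0)>0$, and let $j=\lfloor t_0\rfloor$. The function $\ell_s$ decreases on $(0,t_0)$ and increases on $(t_0,\infty)$. Therefore $\sum_k\ell_s(k)\le U(s)-\int_j^{j+1}\ell_s$. Also
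$$-\ell_s(t)\le\log\frac{y(t)}{|y(t)-y|}\le\log\Big(1+\frac{Ny}{|t-t_0|}\Big).$$
It follows that
$$|Q(iy)|\le C(1+Ny)e^{U(iy)}.\tag{16}$$
Since $|Q(s)|\le Q(|s|)\le e^{N|s|/2}$ and $U(iy)$ is bounded in $y$, we obtain $G\in\mathcal E$.

By (12), (15) and (16),
$$\int|G|^2g^2w\le N^Ce^{-N\Psi(1)}\Big(\int_r^\infty g\,x^\beta dx+\int_0^rg^2x^\beta e^{N\Psi(s)-V(x)}dx\Big).$$
The first integral is at most $N^C$, because $r\ge1/N$ and $g\le\min(1,x^{-2})$. By (12), the same holds for the part of the second integral with $x\ge1/N$.

On $[0,1/N]$ the quantity $N\Psi(s)$ varies by at most $1/(Nr)\le1$. So the exponential there is at most $e^{1+V(1/N)-V(x)}$. We distinguish two cases.

- If $r>1/2$, then $2\theta^2\ge8$, and (10) bounds the exponential by $e(Nx)^8$. Also $g^2x^\beta\le x^{-7}$.
- If $r\le1/2$, then $1\le g\le4/3$ on this interval. Since $e^{-V}=(x^2g)^p$ with $p\ge1$, the exponential is at most $C(Nx)^2$. Also $\beta>-3$.

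In both cases the remaining integral is at most $N^C$. ∎

**Lemma 5.** *We have $\operatorname{tr}A\le CN$ and*
$$\|A\|_{\rm HS}^2=N\,\frac{r^2+3r+4}{16(1+r)^2}+O(\log N).$$

*Proof.* Fix one of the two weights $w$. The operator $A_w$ is positive and injective. It is compact by Lemma 1, because $gw$ is locally integrable and $g$ vanishes at infinity. Let $a_k$ be its eigenvalues.

Let $g_0$ be the orthogonal projection of $g\in L^2(w)$ on $\mathcal H_w$, and put $\Phi=1-vg_0$. Then $\Phi(i\lambda)=1$ and $g\Phi\perp\mathcal H_w$. If $F\in\mathcal E$ is even and $gF\in L^2(w)$, then
$$gF=g\big(F-F(i\lambda)\Phi\big)+F(i\lambda)\,g\Phi,\tag{17}$$
and the first term belongs to $\mathcal H_w$. Thus (17) is an orthogonal decomposition. Taking $F=G$ gives $\|g\Phi\|_w\le\|gG\|_w$. We also see that $gF\perp\mathcal H_w$ if and only if $F$ is a multiple of $\Phi$.

The equation $A_wF=aF$ says that $g(1-av)F\perp\mathcal H_w$, that is, that $(1-av)F$ is a multiple of $\Phi$. Conversely, if $\Phi$ vanishes at $v=v_0$, then $\Phi/(v-v_0)\in\mathcal H_w$. So the eigenvalues are simple, and their reciprocals are exactly the zeros of $\Phi$ in the variable $v$. These zeros are simple, since a double zero $v_0$ would give $0=\langle g\Phi,\Phi/(v-v_0)^2\rangle_w>0$. As $\Phi$ has order at most $1/2$ in $v$, Hadamard's theorem gives
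$$\Phi=\prod_k(1-a_kv).$$

By Lemma 3, the function
$$h(v)=2\sum_k\log(1-a_kv)-N\big(\Psi(\sqrt{1-v})-\Psi(1)\big)$$
is analytic on $|v|\le1/20$, and $h(0)=0$. Lemma 2 applied to $\Phi$, together with $\|g\Phi\|_w\le\|gG\|_w$ and Lemma 4, shows that $\operatorname{Re}h\le C\log N$ on this disc. By the Borel–Carathéodory inequality, the coefficients of $v$ and $v^2$ in $h$ are $O(\log N)$. That is,
$$\sum a_k=\frac N4\Psi'(1)+O(\log N),\qquad\sum a_k^2=\frac N8\big(\Psi'(1)-\Psi''(1)\big)+O(\log N).$$
By (11), $\Psi'(1)-\Psi''(1)=(r^2+3r+4)/(4(1+r)^2)$. Adding the contributions of the two weights completes the proof. ∎

**Lemma 6.** *If $t=\theta'^2-\theta^2$ satisfies $|t|\le1/6$, then $\|B-1+tA\|_{\rm HS}\le Ct^2\|A\|_{\rm HS}$.*

*Proof.* The ratio $q=f_{p,\theta'}/f_{p,\theta}$ equals $(1+tg/p)^{-p}$, or $e^{-tg}$ when $p=\infty$. We have $|t|g/p\le|t|/\theta^2\le1/3$. Taylor's formula gives
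$$|q-1+tg|\le Ct^2g^2\max(1,q).$$
On $\{g<16\}$ we have $q\le C$. Everywhere we have $q\le e^{V/3}$, because $V$ is an increasing concave function of $\theta^2$ that vanishes at $0$. Hence
$$|q-1+tg|\le Ct^2\big(g+g^2e^{V/3}\mathbf 1_{\{g\ge16\}}\big).$$
The result follows from (7), (14) and Lemma 5. ∎

### 6.3 The continuous record

*Proof of Theorem 1.* By (8) and Lemma 6, $1-\operatorname{Aff}(\theta,\theta')\sim t^2\|A\|_{\rm HS}^2/16$ as $\theta'\to\theta$. Therefore
$$I_T(\theta)=2\theta^2\|A\|_{\rm HS}^2.$$
Now (9) and Lemma 5 give $I_T/J_T=1+O(N^{-1}\log N)$, and $N\ge(\theta T)^{2/3}$. ∎

*Proof of Theorem 2.* For large $T$, repeated use of Lemma 6 shows that the laws $\mathbb P_{\theta'}$, $\theta'\in\Theta$, are equivalent. Let $R_T(u)$ be the likelihood ratio in the statement.

For $\theta'=\theta+u/\sqrt{J_T}$ we have, in normalized units, $t=(\sqrt2u+o(1))/\|A\|_{\rm HS}$. By Lemmas 3, 5 and 6,
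$$\|B-1\|\to0,\qquad\|B-1\|_{\rm HS}^2\to2u^2,\qquad\|1-B^{-1}+tA\|_{\rm HS}\to0.$$
By (8),
$$\log R_T(u)=\tfrac12\sum(1-b_k^{-1})(\xi_k^2-1)+\tfrac12\sum(1-b_k^{-1}-\log b_k).$$
The second term tends to $-u^2/2$. A centred Gaussian quadratic form depends linearly on its operator, and its variance is twice the squared Hilbert–Schmidt norm. So the first term is $uZ_T+o_P(1)$, where
$$Z_T=\frac1{\sqrt2\|A\|_{\rm HS}}\sum_ka_k(1-\eta_k^2).$$
Here the $a_k$ are the eigenvalues of $A$ and the $\eta_k$ are independent standard normal variables. Since $\|A\|/\|A\|_{\rm HS}\to0$, Lyapunov's theorem gives $Z_T\to N(0,1)$.

For the estimator we use the theorem of Ibragimov and Has'minskii [10, Theorem I.10.1], in the following form. Suppose that the processes $R_T$ are continuous, and that their finite-dimensional distributions converge to those of a continuous process with an almost surely unique maximizer. Suppose also that, for some $\gamma>0$,
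$$\mathbb E\big(R_T(u)^{1/2}-R_T(u')^{1/2}\big)^2\le C(u-u')^2,\qquad\mathbb E\,R_T(u)^{1/2}\le Ce^{-c|u|^\gamma}.\tag{18}$$
Then the normalized maximum likelihood estimator converges to that maximizer in law and with all moments. Here the limit process is $\exp(uZ-u^2/2)$ with $Z\sim N(0,1)$, and its maximizer is $Z$. It remains to check (18) and continuity.

By (5) and (6), $J_T$ is comparable to $\min(T^2,p^{3/2}T/\theta)$. So $I_T(\theta')$ is comparable to $J_T$, uniformly for $\theta'\in\Theta$. The curve $\theta'\mapsto\sqrt{d\mathbb P_{\theta'}}$ has speed $\frac12\sqrt{I_T(\theta')}$ in $L^2$. This proves the first inequality in (18), and Kolmogorov's criterion then gives a continuous version of $R_T$.

For the second inequality, take $\theta_1<\theta_2$ in $\Theta$, put $u=\sqrt{J_T}(\theta_2-\theta_1)$, and normalize at $\theta_1$. Then $0\le B\le1$, so (8) gives $-\log\operatorname{Aff}(\theta_1,\theta_2)\ge\|1-B\|_{\rm HS}^2/16$. By (7), this norm increases with $\theta_2$. By Lemma 6, it is at least $t\|A\|_{\rm HS}/2$ when $t$ is below a small constant. Hence
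$$-\log\operatorname{Aff}(\theta_1,\theta_2)\ge c\min(t^2,1)\|A\|_{\rm HS}^2\ge c\min(u^2,N).$$
In the original units, $u^2\le CT^2\le CN^3$. This proves (18) with $\gamma=2/3$. ∎

*Proof of Corollary 1.* The first assertion is the case $r=1$. In the model (2), the density is multiplied by $m(x)=\prod(1+\lambda_i^2/x^2)^{-1}$. This function is at most $1$ and increases with $|x|$. By dominated convergence, $x^2\log m(x)\to0$ as $x\to0$.

The normalized frequency $1$ corresponds to the original frequency $\theta N^{-1/2}$. So in normalized units $m\ge e^{-o(N)}$ on $|x|\ge1$, uniformly for $\theta\in\Theta$. With the weight $mw$, Lemma 2 and the bounds (13) and (14) therefore hold with an extra factor $e^{o(N)}$, and Lemma 4 is unchanged. Lemma 5 then holds with error $o(N)$, and the remaining arguments apply as written. ∎

### 6.4 The equispaced sample

In this subsection $p=\infty$, so $g=x^{-2}$. Let $\mathcal S\subset\mathcal H$ be the span of the exponentials at the $n+1$ sampling times, and let $\Pi$ be the projection on $\mathcal S$. The formula $\frac12\operatorname{tr}(\Sigma^{-1}\partial_\theta\Sigma)^2$ for the information of a Gaussian vector reads
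$$I_{T,n}(\theta)=2\theta^2\|\Pi A\Pi\|_{\rm HS}^2.\tag{19}$$

**Lemma 7.** *Let $\psi$ and $m$ be smooth, real, even and $2\pi$-periodic. Let $P$ be the orthogonal projection of $L^2(-\pi,\pi)$ on $e^{\psi/2}\operatorname{span}\{1,e^{ix},\dots,e^{inx}\}$. Then*
$$\Big|\,\|PmP\|_{\rm HS}-\Big(\frac{n+1}{2\pi}\int_{-\pi}^\pi m^2\Big)^{1/2}\Big|^2\le C\|m\|_{L^2}\|m'\|_{L^2}+C\|m\|_\infty^2\int_0^\pi x|\psi''(x)|\,dx.$$

*Proof.* Let $P_+$ and $P_{>n}$ be the projections on the frequencies $\ge0$ and $>n$, and let $P_0=P_+-P_{>n}$. Let $\tilde\psi$ be the conjugate function of $\psi$. Put $u=e^{i\tilde\psi/2}$ and $S=\bar uP_+u-uP_{>n}\bar u$.

The function $ue^{\psi/2}$ has only nonnegative frequencies, and its complex conjugate has only nonpositive ones. Hence $SP=P$. Since $P$ and $P_0$ have the same finite rank,
$$\|P-P_0\|_{\rm HS}^2=2\|(1-P_0)P\|_{\rm HS}^2\le2\|S-P_0\|_{\rm tr}\le4\|P_+u-uP_+\|_{\rm tr}\le2\|P_+\psi-\psi P_+\|_{\rm tr}.$$
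The last step uses Duhamel's formula, and the fact that replacing $\psi$ by $\tilde\psi$ multiplies the two off-diagonal blocks of the commutator by $\pm i$.

By Peller's theorem [16, Chapter 6], the last trace norm is at most
$$C\int_0^\pi h^{-2}\|\psi(\cdot+h)-2\psi+\psi(\cdot-h)\|_{L^1}\,dh.$$
On $[-\pi,\pi]$ we have $\psi(x)=\psi(\pi)+\int_0^\pi\psi''(t)(t-|x|)_+dt$. The second difference of $(t-|x|)_+$ has $L^1$ norm at most $C\min(h^2,t^2)$. Thus $\|P-P_0\|_{\rm HS}^2\le C\int_0^\pi t|\psi''(t)|\,dt$.

Finally, $\|PmP-P_0mP_0\|_{\rm HS}\le2\|m\|_\infty\|P-P_0\|_{\rm HS}$, and $\|P_0mP_0\|_{\rm HS}^2=\sum(n+1-|k|)_+|\hat m_k|^2$. This sum differs from $(n+1)\sum|\hat m_k|^2$ by at most $\sum|k||\hat m_k|^2\le C\|m\|_{L^2}\|m'\|_{L^2}$. ∎

*Proof of Theorem 3(A).* Here we use the original time unit. On $K=[-\pi/\Delta,\pi/\Delta]$, write the $2\pi/\Delta$-periodizations of $f$ and $gf$ as $f+a$ and $gf+b$. Then $a$ is comparable to $e^{-L}$, and
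$$|a^{(j)}|\le C\Delta^ja,\qquad|b^{(j)}|\le C\Delta^{2+j}a\qquad(j=0,1,2).$$
Put $\psi=\log(f+a)$ and $m=(gf+b)/(f+a)$. After rescaling $K$ to $[-\pi,\pi]$, the operator $\Pi A\Pi$ on $\mathcal S$ is unitarily equivalent to $PmP$ on the range of $P$. The right side in Lemma 7 is invariant under this rescaling.

Let $\chi=f/(f+a)$, $x_*=\theta/\sqrt L$ and $\mu=\min(L,x^{-2})$. For $|x|\le x_*/2$ we have $\chi\le C|x|^{-3}e^{-3\theta^2/(4x^2)}$. Hence $g^k\chi\le C_k\mu^k$ on $K$ for every $k\ge0$. Also $\Delta^2\le C\mu$ on $K$, and $|f'|\le Cg^{1/2}(1+g)f$. It follows that
$$m\le C\mu,\qquad|m'|\le C\mu^{3/2}(1+\mu),\qquad\|m\|_{L^2}\|m'\|_{L^2}\le CL^3.$$

Next,
$$\psi''\ge\chi(\log f)''+(1-\chi)(\log a)''\ge-C\mu(1+\mu),$$
and $\int_0^{\pi/\Delta}x\psi''dx=\psi(0)-\psi(\pi/\Delta)=O(1)$. Therefore $\int_0^{\pi/\Delta}x|\psi''|\,dx\le CL$. Lemma 7 gives
$$\|\Pi A\Pi\|_{\rm HS}=\Big(\frac{T+\Delta}{2\pi}\int_Km^2\Big)^{1/2}+O(L^{3/2}).$$

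For fixed $\xi$ with $|\xi|\ne0,1$, we have $\chi(x_*\xi)\to\mathbf 1_{\{|\xi|>1\}}$. Since $m=g\chi+O(\Delta^2)$, dominated convergence gives $\int_Km^2\sim\frac23x_*^{-3}$. The error term is negligible because $L^3=o(TL^{3/2})$. So $\|\Pi A\Pi\|_{\rm HS}^2\sim TL^{3/2}/(3\pi\theta^3)$, and (19) gives the result. ∎

For the other two parts we return to normalized units. Then $f=|x|^{-1-2H}e^{-N/x^2}$, and the sampling step $d=N/n$ satisfies
$$Nd^2\to0,\qquad d^{1+2H}=e^{-L+O(\log N)}.$$
From now on $K=[-\pi/d,\pi/d]$.

*Proof of Theorem 3(B).* Let $M=\lfloor\varepsilon N\rfloor$, with $\varepsilon>0$ small and fixed. We find $M$ orthonormal directions that carry information and are almost orthogonal to $\mathcal S$.

*A test function.* Let $T'=N-4M-4$, $N'=N^{1/3}T'^{2/3}$ and $\nu=N'/T'\in[1,2]$. Let $G$ be the function of Lemma 4 with $N'$ in place of $N$, and put
$$G_1(z)=G(z/\nu)\,(\sin z/z)^2.$$
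Then $G_1(0)=1$ and $G_1$ has type at most $N/2-2M$. Since $N'\nu^2=N$ and $N'\ge T'$, Lemma 4 gives
$$\|G_1\|^2\le N^Ce^{-3N/2+6M},\qquad|G_1(z)|\ge e^{-CN|z|^2}\quad(|z|\le1/2).\tag{20}$$
The second bound uses $\sum(1+y_k^2)^{-1}\le2N$.

*The directions.* For $0\le j\le M+1$, let $\mathcal H^{(j)}$ be the space of even $F\in\mathcal H$ with $F(z)=O(z^{2j})$ at $0$. For $j\le M$, the function $G_1\sin^{2j}z$ shows that $\mathcal H^{(j)}\ominus\mathcal H^{(j+1)}$ is one-dimensional. Let $e_j=\kappa_jz^{2j}+\cdots$ be its unit vector with $\kappa_j>0$. Then $\kappa_j$ is the norm on $\mathcal H^{(j)}$ of the functional that takes the coefficient of $z^{2j}$.

For $j\ge1$ we have $Ae_j=e_j/z^2\in\mathcal H^{(j-1)}$, so $\|Ae_j\|\ge\kappa_j/\kappa_{j-1}$. Also $\kappa_M\ge1/\|G_1\|$, and $\kappa_0^2\le Ce^{3N/2}$ by (13). The inequality of the means and (20) give, for large $N$,
$$\sum_{j=1}^M\|Ae_j\|^2\ge M(\kappa_M/\kappa_0)^{2/M}\ge e^{-7}M.\tag{21}$$

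*Near orthogonality to $\mathcal S$.* Let $F\in\mathcal S$ be even, with $\|F\|=1$. The periodization of $f$ is at least $cd^{1+2H}$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\sup_{\mathbb R}|F|^2\le N\int_K|F|^2dx\le N^Ce^L.$$
Hence $|F(z)|\le N^Ce^{L/2+N|z|/2}$. By (20), $F/G_1$ is an analytic function of $\zeta=\sin^2z$ on $|\zeta|\le\varepsilon^2$, bounded there by $N^Ce^{L/2+C\varepsilon N}$.

Let $q$ be its Taylor polynomial of degree $M$ in $\zeta$, and put $\tilde F=G_1\,q(\sin^2z)\in\mathcal H$. Cauchy's estimates and (20) give
$$\|\tilde F\|\le N^C\exp\Big(\frac L2-\frac{3N}4+C\varepsilon\log(1/\varepsilon)N\Big)\le e^{-cN},$$
provided $\varepsilon$ is small enough. Since $F-\tilde F\in\mathcal H^{(M+1)}$, we get $|\langle F,e_j\rangle|\le e^{-cN}$ for $j\le M$. The sampling times are symmetric about $0$, so $\Pi e_j$ is even. Therefore $\|\Pi e_j\|\le e^{-cN}$.

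Finally, by (21) and $\|A\|\le17$,
$$\|A\|_{\rm HS}^2-\|\Pi A\Pi\|_{\rm HS}^2\ge\|A(1-\Pi)\|_{\rm HS}^2\ge\sum_{j=1}^M\|A(1-\Pi)e_j\|^2\ge e^{-7}M-o(1).$$
Since $\|A\|_{\rm HS}^2\sim N/8$, a positive fraction of the information is lost. ∎

*Proof of Theorem 3(C).* Let $F(x)=\int\varphi(t)e^{itx}dt$ with $\varphi\in C_c^\infty(-N/2,N/2)$. Let $F^*\in\mathcal S$ correspond to the integral of $\varphi$ against the linear interpolation of the sample. Put $x_k=x+2\pi k/d$ and $\tau(x)=\big(\sin(xd/2)/(xd/2)\big)^2$. By Poisson summation,
$$F^*=\tau F+R,\qquad R(x)=\sum_{k\ne0}(-1)^{nk}\tau(x_k)F(x_k).$$

The function $|F^*|$ is $2\pi/d$-periodic. So, with $a(x)=\sum_{k\ne0}f(x_k)\le Cd^{1+2H}$,
$$\|F-F^*\|^2\le\int_K|F-F^*|^2f+2\int_K|F^*|^2a+2\int_{K^c}|F|^2f.$$
On $K$ we have $(1-\tau)^2f\le Cd^{1+2H}$, and $\tau(x_k)\le C(xd/k)^2$ for $k\neq0$. Since $H<1$,
$$(f+a)(x)\sum_{k\ne0}\frac{\tau(x_k)^2}{f(x_k)}\le C|xd|^{3-2H}\sum_{k\ge1}k^{2H-3}\le C.$$
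By the Cauchy–Schwarz inequality, $\int_K|R|^2(f+a)\le C\int_{K^c}|F|^2f$. Altogether,
$$\|(1-\Pi)F\|^2\le Cd^{1+2H}\int_K|F|^2dx+C\int_{K^c}|F|^2f.$$

We split the first integral into three ranges.

- On $x^2\le8/9$ we use (13).
- On $8/9\le x^2\le N$ we use $1/f\le N^Ce^{9N/8}$.
- On the rest of $K$ we use $d^{1+2H}\le Cf$.

The hypothesis on $L$ then gives
$$\|(1-\Pi)F\|^2\le e^{-cN}\|F\|^2+C\int_{x^2>N}|F|^2f.\tag{22}$$
By density, (22) holds for all $F\in\mathcal H$.

By (17), the operator $F\mapsto gF-AF$ from $\mathcal H$ to $L^2(f)$ has rank at most two. By Lemma 3, its norm is at most $17$. Apply (22) to $AF_k$, where $(F_k)$ is an orthonormal basis of $\mathcal H$, and sum over $k$. This gives
$$\|(1-\Pi)A\|_{\rm HS}^2\le e^{-cN}\|A\|_{\rm HS}^2+C+C\int_{x^2>N}g^2\rho\le C+\frac CN\operatorname{tr}A\le C.$$
Hence $0\le\|A\|_{\rm HS}^2-\|\Pi A\Pi\|_{\rm HS}^2\le2\|(1-\Pi)A\|_{\rm HS}^2\le C$, while $\|A\|_{\rm HS}^2\sim N/8$. ∎

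### 6.5 The limit processes

*Proof of Proposition 1.* For a FOU process, put $S=\sum\lambda_i^2$. The inequalities
$$1+S/x^2\le\prod(1+\lambda_i^2/x^2)\le e^{S/x^2}$$
show that its variance is comparable to $S^{-H}$. So along a sequence with a nonzero limit, the sums $S_n$ stay in a compact subset of $(0,\infty)$.

Arrange the parameters $\lambda_{n,i}$ in decreasing order and complete them with zeros. Pass to a subsequence along which $S_n\to S$ and $\lambda_{n,i}\to\lambda_i$ for every $i$. Put $\theta^2=S-\sum\lambda_i^2\ge0$. Since $0\le t-\log(1+t)\le t^2/2$ for $t\ge0$, and $\lambda_{n,i}^2\le S_n/i$, dominated convergence gives
$$\sum_i\log(1+\lambda_{n,i}^2/x^2)\to\frac{\theta^2}{x^2}+\sum_i\log(1+\lambda_i^2/x^2)\qquad(x\ne0).$$
The spectral densities are dominated by $|x|^{1-2H}/(x^2+\inf_nS_n)$. Hence they converge in $L^1$ to (2), and the covariances converge.

Conversely, given (2), take $\lambda_1,\dots,\lambda_n$ together with $n$ copies of $\theta/\sqrt n$, omitting zeros. The same domination shows that these processes converge to the one with density (2). ∎
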